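# SHARP COVERAGE BOUNDS FOR SPHERICAL GAUSSIAN MIXTURE PROJECTIONS OF BOUNDED-RATIO DENSITIES ON CONVEX REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian mixture model-based random search replaces a sampling density $f$ by a spherical Gaussian mixture $g$ fitted in Kullback-Leibler (KL) divergence. We ask how large $W=\sup f/g$ can be when $f$ is bounded above and away from zero on a compact convex region and all integrals are exact. For a global KL minimizer, $W$ is bounded independently of the number $K$ of components. Consequently, the KL projection minimizes the variance of the importance weights up to a factor independent of $K$. Other fixed points of the EM algorithm behave differently. If all component proportions are at least $\varepsilon$, the worst-case order of $\ln W$ is $\ln(1/\varepsilon)$ at stationary points and $\sqrt{\ln(1/\varepsilon)}$ at local minimizers. In one dimension, with unrestricted proportions, the orders are $K^{2/3}$ and $K^{2/5}$. The matching lower bounds hold on a cube once the permitted ratio $\sup f/\inf f$ exceeds a constant depending on the dimension.

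## 1 INTRODUCTION

A model-based random search algorithm often designs one distribution and samples from another. The Gaussian process-based search (GPS) of Sun et al. (2014) designs a distribution that favors promising solutions without abandoning the others. For continuous optimization via simulation, Sun et al. (2018) proposed Gaussian mixture model-based random search (GMRS). It projects the GPS density $f$ onto mixtures $g$ of spherical Gaussians by a Monte Carlo expectation-maximization (MCEM) algorithm, which also prunes components with small proportions. Those authors expected the mixture to inherit the search behavior of GPS, and they left projections in divergences other than KL for later study.

This paper asks whether the projection can leave a hole, that is, a region that $f$ visits and $g$ almost never does. We measure this by
$$W(g)=\sup_x f(x)/g(x).$$
A draw from $g$ hits every set with at least $1/W$ times its probability under $f$. The same quantity matters when GMRS reuses $g$ as an importance sampling proposal, since it bounds the part of the weights that is caused by the projection. A small KL divergence does not control $W$, because KL charges a hole only in proportion to its volume and the logarithm of its depth.

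Earlier work mostly builds a lower bound into the sampler or assumes one. Defensive importance sampling (Hesterberg 1995) adds a fixed safe component, and this device is used with adaptive mixture proposals by Cappé et al. (2008). Wang et al. (2025) analyze Gaussian process-based random search with sampling densities that are bounded below by design. The mixture risk bounds of Li and Barron (1999) and Rakhlin et al. (2005) require positive lower bounds or bounded density ratios, which Chong et al. (2024) avoid by changing the divergence.

Other studies compare or characterize divergences. Chan et al. (2011) compare KL and variance minimization in examples. Jia et al. (2023) prove that KL and squared Hellinger distance are equivalent for mixtures with identity covariance and compactly supported mixing distributions. General comparisons lose a logarithm (Wong and Shen 1995) or assume a bounded ratio (Birgé and Massart 1998). Ma et al. (2024) study best finite approximations of location mixtures, and Nguyen (2026) studies which densities can be approximated in KL. Jin et al. (2016) show that mixture likelihoods have poor local maxima for widely separated targets. We know of no earlier bound on $W$ that is uniform in $K$ when the variances are fitted freely.

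We determine the worst-case order of $\ln W$ for targets with a fixed ratio bound $\sup f/\inf f\le\kappa$.

| Type of solution | Any $K$, proportions at least $\varepsilon$ | Dimension one, $K$ components |
|---|---|---|
| Global KL minimizer (unconstrained) | bounded | bounded |
| Local KL minimizer | $\sqrt{\ln(1/\varepsilon)}$ | $K^{2/5}$ |
| Stationary point | $\ln(1/\varepsilon)$ | $K^{2/3}$ |

The upper bounds hold on every compact convex region with interior. The lower bounds hold on a cube for sufficiently large fixed $\kappa$. For these targets we also answer the question about other divergences: the KL projection is optimal, up to a factor independent of $K$, for every $\phi$-divergence with a finite generator and positive curvature at one.

The proofs adapt two familiar ideas. Exchanging one component for another is a finite-$K$ substitute for the gradient condition of Lindsay (1983), and it resembles arguments in optimal quantization (Graf et al. 2008). Comparison with a radial barrier comes from the theory of elliptic equations (Gilbarg and Trudinger 2001).

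We formulate the problem in §2, prove the upper bounds in §3, and construct matching examples in §4. Limitations are discussed in §5.

## 2 THE PROJECTION PROBLEM

Let $\nu$ be Lebesgue measure on $\Re^d$, and let $B(x,r)$ denote a closed ball. We make the following assumption throughout.

**Assumption 1** The set $\Theta\subset\Re^d$ is compact and convex with $\nu(\Theta)>0$. The probability density $f$ vanishes outside $\Theta$ and satisfies $M/\kappa\le f\le M$ on $\Theta$.

Each GPS density satisfies these bounds for some finite $\kappa$, because its conditional mean is bounded and its conditional variance has a positive floor. Since $W$ is invariant under rescaling, we take $\Theta$ to have diameter one. Shrinking $\Theta$ toward $x$ then gives
$$\nu(\Theta\cap B(x,r))\ge\nu(\Theta)r^d,\qquad x\in\Theta,\ 0<r\le1. \tag{1}$$
Through §3.1, the positive constants $c$ and $C$ depend only on $d$ and $\nu(\Theta)$.

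Let $\mathcal G_K$ be the set of densities $g=\sum_j\pi_j\mathcal N_j$ with at most $K$ terms, where $\pi_j>0$ and $\mathcal N_j=\mathcal N(\cdot\,|\,\mu_j,\sigma_j^2\mathbf I)$. We write
$$z_j=\frac{x-\mu_j}{\sigma_j},\qquad \gamma_j=\frac{\pi_j\mathcal N_j}{g},\qquad u=\ln\frac Mg,$$
so that $\ln W\le\max_\Theta u$. A KL projection minimizes $D(f\|g)=\int f\ln(f/g)$ over $\mathcal G_K$. The stationary points of this problem are the fixed points of EM, and they satisfy
$$\int f\gamma_j=\pi_j,\qquad\int f\gamma_jz_j=0,\qquad\int f\gamma_j|z_j|^2=d\pi_j. \tag{2}$$

We call $g$ *balanced* for $f$ if, for every $j$,
$$\mu_j\in\Theta,\qquad\sigma_j\le2,\qquad\int f\gamma_j=\pi_j,\qquad\int f\gamma_j|z_j|^2\le d\pi_j. \tag{3}$$
Every solution of (2) is balanced. So is every fixed point of the MCEM update of Sun et al. (2018) with exact integrals and regularization value $\sigma_0^2\le1$. This holds whether or not the variance in their Equation (8) is divided by $d$.

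A *width class* consists of the components with $\sigma\le\sigma_j<2\sigma$, where $\sigma$ is an integer power of two.

**Lemma 1** Suppose that (3) holds for a function $0\le f\le M$ vanishing outside $\Theta$. The weights need not sum to one.

(a) For all $y$ and $r$, the components with $|\mu_j-y|\le r$ and $\sigma_j\le r$ have total weight at most $CMr^d$. In particular, $\pi_j\le CM\sigma_j^d$. Moreover, $\sum\pi_j\sigma_j^{-d}\le CM$ over the components of width class $\sigma$ whose means lie in a cube of side $\sigma$.

(b) There is a point of $\Theta$ at which $f/g\le C$.

*Proof.* By Markov's inequality, at least half of the mass of $f\gamma_j$ lies in $\{|z_j|^2\le2d\}$. For the components in (a), this set lies in $B(y,(1+\sqrt{2d})r)$. Summing and using $\sum\gamma_j\le1$ proves (a). For (b), note that $\int_\Theta\mathcal N_jf/g=1$, while $\int_\Theta\mathcal N_j\ge c$ by (1). □

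## 3 COVERAGE OF PROJECTED MIXTURES

### 3.1 Global Projections

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Theorem 1** Under Assumption 1, there is a constant $C_*$, depending only on $d$ and $\nu(\Theta)$, such that the following holds with $L=C_*\kappa^{2/(d+2)}$. For every $K$, a KL projection exists, and every KL projection $g_K$ satisfies
$$g_K\ge Me^{-L}\ \text{ on }\Theta,\qquad W(g_K)\le e^L,\qquad D(f\|g_K)\le4L\inf_{g\in\mathcal G_K}H^2(f,g).$$

*Proof.* We minimize a truncated divergence and show that the truncation is inactive. Take $C_*$ large and put $T=e^L$.

*Step 1: truncation.* For $a,b\ge0$, define
$$\ell(a,b)=\int_a^b\bigl(1-\min\{a/t,T\}\bigr)dt.$$
This function is continuous in $b$ and is at least $\max\{0,b/2-a\}$. It is at most $a\ln(a/b)-a+b$, with equality when $a\le Tb$. Also,
$$\ell(a,b)\le4L(\sqrt a-\sqrt b)^2. \tag{4}$$
Indeed, if $a\ge4b$, then $\ell(a,b)\le\ell(a,0)=aL$. Otherwise $\ell(a,b)\le(a-b)^2/b\le9(\sqrt a-\sqrt b)^2$.

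Minimize $J(g)=\int\ell(f,g)$ over sums of at most $K$ spherical normal densities with arbitrary nonnegative weights. A minimizing sequence has bounded total weight. Along a subsequence, each weighted component converges almost everywhere to zero or to a weighted normal density. Fatou's lemma therefore gives a minimizer.

Let $g$ be any minimizer. It is nonzero, because the derivative of $J$ at zero in the direction of a unit-variance normal density centered in $\Theta$ is at most $1-cT<0$. Since $\partial_b\ell$ is bounded, we may differentiate in the parameters of each component. This gives (2) with $\tilde f=\min\{f,Tg\}$ in place of $f$, so Lemma 1 applies. By part (b) and the size of $T$, some point of $\Theta$ has $u\le\ln(C\kappa)<L/2$.

*Step 2: exchanging a component.* By Lemma 1(a), there is $C_0\ge1$ such that
$$G(x)=C_0M\exp\bigl(-|x-\mu_j|^2/(2\lambda^2)\bigr)\ge\pi_j\mathcal N_j(x)\quad\text{whenever }\lambda\ge\sigma_j.$$
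The competitor $g'=g-\pi_j\mathcal N_j+G$ has no additional component, and $g'\ge\max\{g,G\}$. Hence $J(g')\ge J(g)$ implies
$$\int_\Theta\int_{g(x)}^{\max\{g(x),G(x)\}}\min\{f(x)/t,T\}\,dt\,dx\le\int G\le CM\lambda^d. \tag{5}$$

*Step 3: excluding a hole.* Suppose that $u(x_0)>L$ for some $x_0\in\Theta$. Let $y$ be a point of $\Theta\cap\{u\le L/2\}$ nearest to $x_0$, and put $R=|y-x_0|$. Then $u(y)=L/2$, and $u\ge L/2$ on $E=\Theta\cap B(x_0,R)$.

Put $a_j=|\mu_j-y|$ and use (5) with
$$\lambda_j=\max\{\sigma_j,\ 2(a_j+2R)/\sqrt L\}.$$
On $E$ we have $G\ge Me^{-L/8}$ and $g\le Me^{-L/2}$. Between these two levels $f/t\le T$, so the inner integral is at least $3Lf/8$. By (1), $R^dL/\kappa\le C\lambda_j^d$. Since $L^{1+d/2}/\kappa=C_*^{1+d/2}$, a large $C_*$ ensures that
$$\lambda_j>52R/\sqrt L\quad\text{for every }j. \tag{6}$$

Call $j$ steep if $\mathcal N_j(y)>e^{L/4}\mathcal N_j(x_0)$. The other components contribute at most $Me^{-3L/4}$ to $g(y)$. A steep component satisfies $L\sigma_j^2/2<2a_jR+R^2$. If $a_j\le24R$, this contradicts (6). Thus $a_j>24R$ and $\sigma_j^2\le6a_jR/L\le a_j^2$. It follows that
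$$\mathcal N_j(y)\le Ca_j^{-d}e^{-|z_j(y)|^2/4}\le Ca_j^{-d}\exp\bigl(-a_jL/(24R)\bigr).$$
By Lemma 1(a), the steep components with $2^i<a_j/(24R)\le2^{i+1}$ contribute at most $CMe^{-2^iL}$. Summing over $i\ge0$ gives
$$Me^{-L/2}=g(y)\le Me^{-3L/4}+CMe^{-L},$$
which is false for large $L$. Therefore $u\le L$ on $\Theta$.

*Step 4: removing the truncation.* Now $\tilde f=f$, so $\sum\pi_j=1$ and $J(g)=D(f\|g)$. Every $g'\in\mathcal G_K$ satisfies $D(f\|g')\ge J(g')\ge J(g)$. Thus $g$ is a KL projection, and every KL projection minimizes $J$. The last assertion follows from (4). □

Sun et al. (2018) suggested using other divergences $D_\phi(f\|g)=\int g\,\phi(f/g)$. The next theorem shows that, for a broad class of them, this cannot improve the order of approximation in $K$.

**Theorem 2** Suppose that Assumption 1 holds. Let $\phi$ be finite and convex on $[0,\infty)$ and twice differentiable at $1$, with $\phi(1)=0$ and $\phi''(1)>0$. There is a constant $C_\phi$, depending only on $\phi$, $d$, $\nu(\Theta)$ and $\kappa$, such that
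$$D_\phi(f\|g_K)\le C_\phi\inf_{g\in\mathcal G_K}D_\phi(f\|g)\qquad\text{for every }K.$$

*Proof.* Subtracting a multiple of $w-1$, we may assume $\phi'(1)=0$. Taylor's formula and convexity give $\phi(w)\ge c'(\sqrt w-1)^2$ on $[0,\infty)$. They also give $\phi(w)\le C'(w\ln w-w+1)$ on $[0,e^L]$. By Theorem 1,
$$D_\phi(f\|g_K)\le C'D(f\|g_K)\le4LC'\inf H^2\le(4LC'/c')\inf D_\phi.\qquad\square$$

For $\phi(w)=(w-1)^2$, the divergence is the variance $\chi^2(f\|g)$ of the importance weights. Finite spherical mixtures are dense in $L^1$ among densities, so the proof also shows that $\chi^2(f\|g_K)\to0$ as $K\to\infty$.

**Remark 1** Steps 2 and 3 also apply, with $T=\infty$, to any balanced mixture. If such a mixture falls below $Me^{-L}$ somewhere on $\Theta$, then one exchange of the form in Step 2 strictly decreases $J$. Renormalizing cannot increase $J$. A deep hole thus always permits a KL improvement by enlarging a single component.

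### 3.2 Fixed Points of the EM Algorithm

EM need not find a global projection. For a balanced mixture with smallest width $s$, the Gaussian tail gives only $g\ge c\exp(-1/(2s^2))$ on $\Theta$. The next theorem improves this to a power of $s$, and further at local minimizers. In §3.2 and §3.3, constants may also depend on $\kappa$.

**Theorem 3** Under Assumption 1, let $g$ have any number of components, and put $s=\min_j\sigma_j$ and $\varepsilon=\min_j\pi_j$.

(a) If $g$ is balanced, then $\ln W(g)\le C\ln(4/s)\le C'\ln(2/\varepsilon)$.

(b) If the parameters of $g$ locally minimize $D(f\|g)$, then $\ln W(g)\le C\sqrt{\ln(4/s)}\le C'\sqrt{\ln(2/\varepsilon)}$.

Thus the pruning rule of MCEM protects exploration at fixed points even without variance regularization.

Put $p=2$ in case (a) and $p=4$ in case (b). Since $f\gamma_j/\pi_j\ge\mathcal N_je^u/\kappa$ on $\Theta$, condition (3) gives
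$$\int_\Theta\mathcal N_je^u(1+|z_j|^2)\le C. \tag{7}$$
The second derivative of $\ln g$ in $\ln\sigma_j$ is $\gamma_j(1-\gamma_j)(|z_j|^2-d)^2-2\gamma_j|z_j|^2$. A local minimizer therefore also satisfies
$$\int f\gamma_j(1-\gamma_j)(|z_j|^2-d)^2\le2d\pi_j. \tag{8}$$

**Lemma 2** Fix $c_1>0$ and let $Z$ be sufficiently large. If $S\subset\Theta$ has $\nu(S)\ge c_1\sigma_j^d/Z$, and $|z_j|\ge Z/2$ on $S$, then
$$\nu(S)\inf_S(\mathcal N_je^u)\le CZ^{-p}.$$

*Proof.* For $p=2$, use (7). For $p=4$, condition (3) and $\pi_j\le CM\sigma_j^d$ give
$$\nu(S\cap\{\gamma_j>1/2\})\le C\sigma_j^d/Z^2\le\nu(S)/2.$$
Apply (8) on the rest of $S$. □

*Proof of Theorem 3.* The bounds in $\varepsilon$ follow from those in $s$, because $\varepsilon\le CMs^d$ and $M\le\kappa/\nu(\Theta)$.

Now let $L=\max_\Theta u$ and $Z=\sqrt L$, and place the origin at a maximizer. We may assume that $L$ is large and that $\ln(4/s)\le L^2$. By Lemma 1(b), $\Theta\cap\{u\le L/2\}$ is nonempty. Let $y^*$ be a point of this set nearest to the origin. Put $R=|y^*|$, $E=\Theta\cap B(0,R)$ and $n_j=|\mu_j|$.

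*Step 1: preliminary bounds.* First,
$$\sigma_j\le R\quad\Longrightarrow\quad n_j\ge R+Z\sigma_j/2. \tag{9}$$
Otherwise, choose $x$ on the segment $[0,\mu_j]$ with $|x|=\min\{n_j,R-\sigma_j\}$. On $\Theta\cap B(x,\sigma_j)$ we have $u\ge L/2$ and $|z_j|\le Z/2+2$. By (1), this contradicts (7).

At any point, Lemma 1(a) gives $\sum\pi_j\sigma_j^{-d}e^{-|z_j|^2/4}\le CM$ over each width class. There are at most $CL^2$ classes, so $\sum_j\gamma_je^{|z_j|^2/4}\le CL^2e^L$ on $E$. Consequently,
$$\sum_{|z_j|>4Z}\gamma_j|z_j|^2\le e^{-L},\qquad\sum_j\gamma_j|z_j|^2\le17L\quad\text{on }E. \tag{10}$$

Since $\nabla u=\sum_j\gamma_jz_j/\sigma_j$, we have $|\nabla u|\le5Z/s$ on $E$. If also $|x|\le R/2$, then (9) gives $|z_j|/\sigma_j\le2(1+|z_j|^2)/R$, and hence $|\nabla u|\le36L/R$. Therefore
$$u\ge0.9L\quad\text{on }\Theta\cap B(0,R/360). \tag{11}$$

*Step 2: a barrier.* Let $A=A_0Z^{2-p}$, where $A_0\ge1$ will be chosen later. The constants in Steps 2–4 do not depend on $A_0$. Define
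$$\Psi(r)=A\ln(1-r/R)-\frac{Lr}{10R}.$$
The function $u(x)-\Psi(|x|)$ attains its minimum over $E$ at a point $y$ with $\rho=|y|<R$. We claim that $\rho\le R/360$. Suppose not, and put
$$t=R-\rho,\qquad\beta=-\Psi'(\rho)=\frac At+\frac L{10R},\qquad\zeta_j=\frac{n_j-\rho}{\sigma_j},\qquad\beta_j=\frac{\zeta_j}{\sigma_j}.$$

The segment from $y$ to the origin lies in $E$. Minimality along it gives
$$\beta\le-\nabla u(y)\cdot y/\rho\le\sum_j\gamma_j(y)\beta_j.$$
Terms with $\beta_j\le\beta/4$ contribute at most $\beta/4$. If $|z_j(y)|>4Z$, then $\beta_j\le|z_j(y)|^2/t$. This follows from (9) when $\sigma_j\le R$, and from $\sigma_j>t$ otherwise. By (10), these terms contribute at most $e^{-L}/t\le\beta/4$. Hence
$$\beta/2\le\sum_{j\in\mathcal J}\gamma_j(y)\beta_j,\qquad\mathcal J=\{j:\beta_j>\beta/4,\ |z_j(y)|\le4Z\}. \tag{12}$$
For $j\in\mathcal J$ we have $\sigma_j\le16Z/\beta\le160R/Z$. Thus (9) applies, and
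$$Z/2\le\zeta_j\le4Z,\qquad t\le\zeta_j\sigma_j,\qquad n_j\le641R.$$

*Step 3: one component.* Fix $j\in\mathcal J$ and put $\omega_j=\mu_j/n_j$. For unit vectors $\omega$,
$$|r\omega-\mu_j|^2=(n_j-r)^2+rn_j|\omega-\omega_j|^2. \tag{13}$$
Let $\Omega$ be the set of directions of the points of $\Theta\cap B(\mu_j,\sigma_j)$. By (1), its surface measure is at least $c(\sigma_j/R)^{d-1}$, with counting measure when $d=1$.

Let $V\subset[-\sigma_j,\min\{\sigma_j,t/2\}]$ be an interval of length $|V|\ge1/(2\beta_j)$. By convexity, the set
$$S=\{(\rho+v)\omega:v\in V,\ \omega\in\Omega\}$$
lies in $E$. Its volume is at least $c\sigma_j^{d-1}|V|\ge c'\sigma_j^d/Z$. On $S$, equations (9) and (13) give
$$Z^2/4\le|z_j|^2\le(\zeta_j-v/\sigma_j)^2+1.$$
The choice of $y$ gives $u\ge u(y)+\Psi(\rho+v)-\Psi(\rho)$ there. Lemma 2 now yields
$$e^{u(y)-\zeta_j^2/2}\le\frac{CZ^{-p}\sigma_j}{\tau(V)},\qquad\tau(V)=|V|\inf_{v\in V}e^{\beta_jv+\Psi(\rho+v)-\Psi(\rho)}. \tag{14}$$

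We use two choices of $V$. Since $\Psi$ decreases, $V=[-1/\beta_j,0]$ gives $\tau\ge c/\beta_j$.

For the second choice, put
$$\xi=\sqrt{1+A}/t,\qquad q_j=\beta_j/\xi,\qquad v_0=\min\{\sigma_j,1/(2\xi)\}.$$
For $|v|\le v_0$ we have $|\Psi''(\rho+v)|\le4\xi^2$, so the exponent in $\tau$ is at least $(\beta_j-\beta)v-1/2$. Suppose that $q_j\ge4$. Since $q_j\le\beta_jt\le\zeta_j^2$, we have $\beta_jv_0=\min\{\zeta_j,q_j/2\}\ge\sqrt{q_j}$. Take $V=\pm[v_0/2,v_0]$, with the sign chosen so that $(\beta_j-\beta)v\ge0$. Then
$$\tau\ge cv_0e^{|\beta_j-\beta|v_0/2}.$$
This is at least $c\sqrt{q_j}/\beta_j$, and it is at least $cq_j^2/\beta_j$ when $\beta_j\ge2\beta$. For $q_j<4$, the first choice already gives both bounds. Altogether,
$$e^{u(y)-\zeta_j^2/2}\le CZ^{-p}\sigma_j\,\xi\,m(q_j),\qquad m(q)=\begin{cases}\sqrt q,&q<2\beta/\xi,\\ \min\{q,1/q\},&q\ge2\beta/\xi.\end{cases} \tag{15}$$

*Step 4: summing the components.* Let $\delta_j$ be the distance from $\mu_j$ to the line through $0$ and $y$. Since $\rho/n_j\ge c$ for $j\in\mathcal J$, equation (13) gives
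$$\gamma_j(y)\le C\,\frac{\pi_j}{M\sigma_j^d}\,e^{-c\delta_j^2/\sigma_j^2}\,e^{u(y)-\zeta_j^2/2}.$$
In width class $\sigma$, the means indexed by $\mathcal J$ lie within $8Z\sigma$ of $y$. Cover this region by cubes of side $\sigma$ aligned with the line. Lemma 1(a) gives
$$\sum\frac{\pi_j}{M\sigma_j^d}e^{-c\delta_j^2/\sigma_j^2}\le CZ.$$
By (15) and $\beta_j\sigma_j\le4Z$, the class contributes at most $CZ^{2-p}\xi\max_jm(q_j)$ to (12).

Within the class, $q_j$ is comparable to $Z/(\xi\sigma)$. The sum over classes is therefore bounded by geometric series, and
$$\beta/\xi\le CZ^{2-p}\bigl(\sqrt{\beta/\xi}+1\bigr).$$
As $Z^{2-p}\le1$, this first bounds $\beta/\xi$ by a constant and then gives $\beta/\xi\le CZ^{2-p}$. However,
$$\beta/\xi\ge\frac A{\sqrt{1+A}}\ge Z^{2-p}\frac{A_0}{\sqrt{1+A_0}}.$$
For a large constant $A_0$ this is a contradiction, which proves the claim.

*Step 5: conclusion.* By the claim, (11) and $\Psi\le0$, we have $u(x)\ge0.9L+\Psi(|x|)$ on $E$. Also $R>s$, since otherwise $L/2=u(0)-u(y^*)\le5Z$. At $x=(1-s/R)y^*$ we obtain
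$$L/2+5Z\ge u(x)\ge0.8L-A\ln(R/s).$$
Hence $L^{p/2}\le5A_0\ln(1/s)$. □

### 3.3 Dependence on the Number of Components

In one dimension, $W$ can also be bounded in terms of $K$ alone.

**Theorem 4** Suppose that Assumption 1 holds with $d=1$, and let $g\in\mathcal G_K$. If $g$ is balanced, then $\ln W(g)\le CK^{2/3}$. If it is a local minimizer, then $\ln W(g)\le CK^{2/5}$.

*Proof.* Keep the notation $p,L,Z,R$, with $L$ large, and reflect so that $y^*=-R$. The proof of (9) did not use the restriction on $s$.

Components with $\mu_j\le-R$ decrease on $[-R,0]$. Those with $\mu_j\ge0$ increase there, and the remaining ones have $\sigma_j>R$ by (9). The last two groups thus sum to at most $2g(0)$ on this interval. Let $x_1$ be the first point after $-R$ where $u=3L/4$. Then
$$g(x')\le2g(x)\qquad\text{for }x\in[-R,x_1],\ x'\in[x,0].$$

We claim that $\gamma_j(x)\le1/2$ whenever $x\in[-R,x_1]$ and $z_j(x)\ge Z/2$. Otherwise $\pi_j\mathcal N_j\ge g(x)/10$ on $[x,x+\sigma_j/z_j(x)]$. This interval cannot reach the origin, so $\gamma_j\ge1/20$ on it. Then $\int f\gamma_jz_j^2\ge cM\sigma_jZ$, contradicting (3) and Lemma 1(a).

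Now write
$$L/4=\sum_j\int_{-R}^{x_1}\gamma_jz_j\,\frac{dx}{\sigma_j}.$$
For each $j$, the part with $z_j\ge Z/2$ is at most $CZ^{1-p}$. This follows from $\pi_j\le CM\sigma_j$ together with (3) if $p=2$, and with (8) and the claim if $p=4$. By (7), the part with $0\le z_j<Z/2$ has length at most $C\sigma_je^{-3L/8}$, so it also contributes at most $CZ^{1-p}$. The remaining part is nonpositive. Hence $Z^{p+1}\le CK$. □

## 4 WORST-CASE EXAMPLES

We first show that the exponent of $\kappa$ in the bound on $W$ in Theorem 1 cannot be reduced. Choose $x_1,x_2\in\Theta$ at distance one, and put $r=\kappa^{-1/(d+2)}$. Let $f$ be proportional to $\kappa$ on $\Theta\cap B(x_1,r)$ and to $1$ on the rest of $\Theta$. The normalizing constant has order $r^{-2}$, so $\mathrm E_f|X-x_1|^2\le Cr^2$. The projection $g_1$ has mean within $Cr$ of $x_1$ and width at most $Cr$. For large $\kappa$ we get $g_1(x_2)\le Ce^{-c/r^2}$ and $f(x_2)\ge cr^2$. Thus $\ln W(g_1)\ge c\kappa^{2/(d+2)}$.

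We next show that Theorems 3 and 4 are sharp. Since $\chi^2\le W$, it suffices to make the variance of the importance weights large.

**Theorem 5** Let $\Theta$ be a cube. There are constants $\kappa_0,c>0$, depending only on $d$, with the following property. For $p\in\{2,4\}$ and every small $\varepsilon$, there are a target $f$ with ratio bound $\kappa_0$ and a mixture $g$ with all proportions at least $\varepsilon$ such that
$$\chi^2(f\|g)\ge\exp\bigl(c\{\ln(1/\varepsilon)\}^{2/p}\bigr).$$
For $p=2$, the mixture is stationary. For $p=4$, it is a local KL minimizer with positive definite Hessian. When $d=1$, for every large $K$ there are such stationary points and local minimizers with $K$ components and $\chi^2\ge\exp(cK^{2/(p+1)})$.

*Proof.* We place layers of shrinking components against the side of a thin hole. We then adjust $f$ to make the mixture stationary. Normalization and rescaling are left to the end.

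*Step 1: the mixture.* Let $b\ge3$ be a constant chosen in Step 3, and put $j_0=\lceil(2b)^{p+1}\rceil$. Until then, constants may depend on $b$ and $d$. For $j_0\le j\le n$, define
$$Z_j=j^{1/(p+1)},\qquad Z=Z_n,\qquad\sigma_n=1,\qquad(Z_{j+1}-b)\sigma_{j+1}=(Z_j+b)\sigma_j\quad(j<n).$$
The intervals $I_j=[-(Z_j+b)\sigma_j,-(Z_j-b)\sigma_j]$ are adjacent, and
$$\frac b{2Z_j}\le\ln\frac{\sigma_{j+1}}{\sigma_j}\le\frac{4b}{Z_j}. \tag{16}$$

Put $R=e^{-Z^2/8}$, $Y=Z+b+R$ and $\Theta=[-Z-b,R]\times[0,Y]^{d-1}$. For layer $j$, divide $[0,Y]^{d-1}$ into equal cubes $Q$ with side between $2b\sigma_j$ and $4b\sigma_j$. At the center of each box $I_j\times Q$, put a Gaussian of width $\sigma_j$ and peak height one. When $d=1$, each layer has one component.

Index the components by $i$ and call their sum $g$. The ball $\{|z_i|\le b\}$ lies in the box of component $i$. Summing over each layer shows that, on $\Theta$, the function $g(x)$ is comparable to $G(x_1)$, where
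$$G=\sum_jG_j,\qquad G_j(t)=\exp\bigl(-(Z_j+t/\sigma_j)^2/2\bigr).$$

*Step 2: three estimates.* We claim that, uniformly for large $n$,
$$c\le G\le C\quad\text{on }[-Z-b,0], \tag{17}$$
$$\int_0^R\frac{G_j(t)}{G(t)}(Z_j+t/\sigma_j)^p\frac{dt}{\sigma_j}\le C\quad\text{for every }j, \tag{18}$$
$$G\le ne^{-0.4Z^2}\quad\text{on }[R/2,R]. \tag{19}$$

For (17), let $t\in I_k$, taking $k=j_0$ if $t$ lies between $I_{j_0}$ and zero. The term $G_k$ gives the lower bound. For the upper bound it suffices to show that
$$|Z_j+t/\sigma_j|\ge\tfrac12\min\{Z_j,|j-k|\}.$$
For $j<k$, this follows because the widths increase. For $j>k$, it is immediate when $|t|\le Z_j\sigma_j/2$. Otherwise $\sigma_l\ge\sigma_j/2$ for all $k<l\le j$, and adding the lengths of the intervening intervals proves it.

For (18), put $N=\lceil Z_j+Z_j^{p-1}/(128b)\rceil$. Suppose first that $j+2N\le n$. For $j+N\le k\le j+2N$, we have $Z_k\le Z_j+2/Z_j$, and (16) gives $\sigma_k\ge2\sigma_j$. With $v=t/\sigma_j$,
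$$(Z_j+v)^2-(Z_k+t/\sigma_k)^2\ge Z_jv/2-5.$$
Hence $G_j/G\le CN^{-1}e^{-Z_jv/4}$, and the integral is at most $CZ_j^{p-1}/N\le C$. If instead $j+2N>n$, then (16) gives $\ln(1/\sigma_j)\le16b+Z^2/16$. Thus $R/\sigma_j\le Ce^{-Z^2/16}$, and the integral is again bounded.

For (19), the terms with $Z_j\ge0.9Z$ are at most $e^{-0.4Z^2}$. Every other term has $j\le3n/4$. For it, (16) gives $\ln(1/\sigma_j)\ge bZ^p/8\ge Z^2/4$, so $t/\sigma_j\ge Z$ on $[R/2,R]$. This proves (19).

*Step 3: the target.* For a small constant $\eta>0$, define $w_0=1$ on $\Theta\cap\{x_1\le0\}$ and $w_0=\eta/g$ on $\Theta\cap\{x_1>0\}$. Set $w_0=0$ outside $\Theta$.

Let $\mathcal N$ be the standard normal density. For multi-indices of degree at most $p$, choose bounded functions $P_\alpha$, supported in the unit ball, such that
$$\int P_\alpha(z)z^{\alpha'}\mathcal N(z)\,dz=\mathbf 1\{\alpha=\alpha'\}.$$
They exist because the Gram matrix of the monomials on that ball is invertible. Put $v_a=\sum_{i,\alpha}a_{i\alpha}P_\alpha(z_i)$. The supports for different $i$ are disjoint, so $\|v_a\|_\infty\le C_1\|a\|_\infty$, where $C_1$ depends only on $d$.

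We seek $w=w_0+v_a$ satisfying
$$\int w\,\mathcal N_i\,z_i^\alpha=\int\mathcal N_i\,z_i^\alpha\qquad\text{for all }i\text{ and }|\alpha|\le p. \tag{20}$$
This is a linear system $a+\mathcal Ea=e$. Let $\theta_b=\int_{|z|>b}|z|^p\mathcal N(z)\,dz$. Corrections attached to other components lie outside $\{|z_i|\le b\}$, so $\|\mathcal E\|_{\infty\to\infty}\le C_1\theta_b$. Since $w_0=1$ on that ball, (18) and integration over the other coordinates give $\|e\|_\infty\le\theta_b+C\eta$.

Choose $b$ so that $C_1\theta_b\le1/8$, and then choose $\eta$ so that $C\eta\le\theta_b$. The system has a solution with $\|v_a\|_\infty\le1/2$.

Set $f=wg$. It equals $\eta$ on the part of $\Theta$ where $x_1>0$. By (17), it is comparable to one on the rest. Its ratio is therefore bounded by a constant $\kappa_0$. Equation (20) with $\alpha=0$ gives $\int f=\int g$. Divide both functions by this number, which is at most $CY^d$.

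*Step 4: optimality conditions.* First derivatives of a normalized mixture in its parameters are sums of terms $\mathcal N_i$ times polynomials of degree at most two. Second derivatives involve degree at most four. All these derivatives integrate to zero. By (20), the gradient of $D(f\|g)$ vanishes, and for $p=4$ its Hessian is
$$\int f\,\frac{\nabla g\,\nabla g^T}{g^2},$$
where $\nabla$ now refers to the parameters.

A null vector would give a relation $\sum_i\mathcal N_iQ_i=0$ on $\Theta$, with polynomials $Q_i$ not all zero. By analyticity the relation would hold on $\Re^d$. This is impossible for distinct Gaussians, as comparison of their decay along a generic ray shows. The Hessian is thus positive definite.

*Step 5: the size of the weights.* Integrating over $R/2\le x_1\le R$ and using (19), we obtain, for large $n$,
$$1+\chi^2(f\|g)=\int\frac{f^2}g\ge\frac{cR}{nY}e^{0.4Z^2}\ge1+e^{Z^2/4}.$$
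By (16), $\ln(1/\sigma_{j_0})\le CZ^p$. Every proportion is therefore at least $c(\sigma_{j_0}/Y)^d\ge e^{-C_2Z^p}$ for a constant $C_2$. Choose the largest $n$ with $C_2Z^p\le\ln(1/\varepsilon)$ and rescale the cube. When $d=1$, we have $K=n-j_0+1$ and $Z^2\ge K^{2/(p+1)}$, which proves the last assertion. □

## 5 CONCLUSIONS

For targets with a bounded density ratio on a convex region, the exact KL projection onto spherical Gaussian mixtures preserves exploration up to a factor independent of $K$. It also attains the best order of importance sampling variance in that family. Even nondegenerate local minimizers can have arbitrarily large variance, and a lower bound on the component proportions limits the loss at the rates determined here.

Our results concern a fixed target and exact integrals. They do not cover the Monte Carlo error of MCEM, and the ratio $\kappa$ of the GPS density may grow during a run. The targets in §4 are not claimed to arise from a GPS run. We leave open the case of full covariance matrices, and the sharp dependence on $K$ alone for local solutions when $d\ge2$.
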